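# Local Polynomial Regression with a Variable Bandwidth Is Minimax up to a Constant for Every Design on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local polynomial regression is known to be efficient when the covariates are spread regularly around the point of interest. We show that on the line no regularity is needed. Take any design with at least $p+1$ distinct points, Gaussian errors of known variance, and a Hölder class with smoothness in $(p,p+1]$. One explicit equation defines a variable bandwidth for which the ordinary fit of order $p$, with a continuous, symmetric, unimodal kernel of compact support, is minimax up to a factor depending only on $p$ and the kernel. This holds at every point, for every sample size, and for all derivatives up to order $p$. A data-driven bandwidth adapts to the Hölder constant and to the smoothness in this range as well as any estimator can, again up to a constant. For the function itself we obtain a formula for the order of the minimax risk, both at a point and integrated against an arbitrary target distribution. Two limits are also proved. For some designs no estimator adapts across an integer smoothness. In two or more dimensions, for smoothness above one, there are designs on which every weighted polynomial fit of a given order, with weights independent of the responses, loses a factor of order $n$.

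*Key words and phrases*: Adaptive estimation, conditional mean squared error, covariate shift, minimax risk, orthogonal polynomials, sparse design, variable bandwidth.

# 1 Introduction

We study the estimation of a regression function and its derivatives when the positions of the covariates are unrestricted. The data follow the model

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

All risks are conditional on the design $X_1,\dots,X_n\in\mathbb R$, which may contain ties, gaps and clusters at any number of scales.

Given a point $x_0$, a kernel $K$ and a bandwidth $h$, the local polynomial fit of order $p$ minimizes

$$\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j\Big)^2K\Big(\frac{X_i-x_0}{h}\Big). \tag{1.2}$$

Write $\mathbf X$ for the matrix with entries $(X_i-x_0)^j$, $\mathbf W$ for the diagonal matrix of kernel weights, and $S_n(h)=\mathbf X^T\mathbf W\mathbf X$. The estimator of $m^{(\nu)}(x_0)$, $0\le\nu\le p$, is

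$$\hat m_\nu(h)=\nu!\,e_{\nu+1}^TS_n(h)^{-1}\mathbf X^T\mathbf W\mathbf y, \tag{1.3}$$

where $e_{\nu+1}$ is a coordinate vector and $\mathbf y=(Y_1,\dots,Y_n)^T$.

Fan (1992) called this method design-adaptive. Its asymptotic minimax properties, for a positive design density, go back to Stone (1980) and Fan (1993); see also Armstrong and Kolesár (2020). Fan and Gijbels (1995) and Fan, Gijbels, Hu and Huang (1996) proposed to tune the bandwidth to the covariates actually observed, through the finite-sample matrix $S_n$. The theory in the latter paper assumes a smooth positive design density, so that $S_n$ can be replaced by its limit. This leaves open the question behind the proposal: is a well chosen bandwidth enough to make (1.3) efficient for the design at hand?

There is reason for doubt. Local polynomials can behave badly where data are sparse, and Seifert and Gasser (1996) and Hall and Turlach (1997) proposed ridging and interpolated pseudo-data as remedies. Gaïffas (2005, 2007) obtained minimax and adaptive rates for design densities that degenerate in a prescribed way. For local averages, Guerre (2000) chose the amount of smoothing from an arbitrary observed design. For higher orders, the usual bias bounds involve the smallest eigenvalue of a normalized version of $S_n$, which can be arbitrarily small.

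A different approach gives up the form (1.3). For any design, a nearly minimax linear estimator solves a convex optimization problem; see Sacks and Ylvisaker (1978), Donoho (1994), Armstrong and Kolesár (2018) and Imbens and Wager (2019). Cai and Low (2005) treat adaptation in the same framework. These results describe the risk through an extremal problem over the function class. They do not tell us whether local polynomials attain it.

We prove that on the line they do, up to a constant that is free of the design. The bandwidth is the one at which the nominal standard error of the highest fitted derivative matches the amount by which that derivative can vary over the window. In particular, ridging, pseudo-data and optimized weights can reduce the maximal risk by at most a constant factor. We do not determine the best constant.

The main step is to replace the Taylor polynomial in the bias calculation by an interpolant at the zeros of an orthogonal polynomial of the weighted design. Interpolation at such zeros is classical (Erdős and Turán, 1937). The variance bound is a reciprocal Christoffel function, a tool also used by Bertin and Klutchnikoff (2026) for density estimation on irregular domains.

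Section 2 presents the bandwidth rules, their optimality and its limits. Section 3 treats covariate shift and random designs. The proofs are in Section 4.

# 2 Bandwidth selection rules and main results

**Assumptions:**

(i) $K$ is continuous, symmetric and nonincreasing on $[0,\infty)$, with $K(0)=1$, and $K(u)>0$ exactly when $|u|<1$;

(ii) the design contains at least $p+1$ distinct points;

(iii) the $\varepsilon_i$ are independent standard normal variables, and $\sigma>0$ is known.

Assumption (i) covers the Epanechnikov, triangular, biweight and tricube kernels. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $K$.

Fix any $x_0\in\mathbb R$ and put $I(h)=[x_0-h,x_0+h]$. Let $h_-$ be the infimum of those $h>0$ for which $I(h)$ contains $p+1$ distinct design points. For $h>h_-$ the matrix $S_n(h)$ is positive definite, and we set

$$s_\nu(h)=\sigma\,\nu!\,\big(e_{\nu+1}^TS_n(h)^{-1}e_{\nu+1}\big)^{1/2}. \tag{2.1}$$

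We call this the nominal standard error: it would be the true one if observation $i$ had variance $\sigma^2$ divided by its kernel weight. It is continuous and nonincreasing in $h$. Its limit $s_\nu(\infty)>0$ is the standard error of the global polynomial fit.

**Theorem 1.** *Suppose that Assumptions (i)–(iii) hold, $h>h_-$, and $m$ has $p$ continuous derivatives on $I(h)$. Then $\operatorname{Var}\hat m_\nu(h)\le s_\nu^2(h)$ for $0\le\nu\le p$, and*

$$|\operatorname{Bias}\hat m_0(h)|\le\frac{s_0(h)}{s_p(h)}\,\sup_{x,y\in I(h)}|m^{(p)}(x)-m^{(p)}(y)|. \tag{2.2}$$

**Remark 1.** For a regular design, $s_0/s_p$ is of order $h^p$. When $m^{(p+1)}$ is bounded, (2.2) then gives the bias order $h^{p+1}$ in Theorem 1 of Fan, Gijbels, Hu and Huang (1996). Here there is no remainder term and no bound on the conditioning of $S_n$.

For $\gamma>0$ write $\gamma=p+\alpha$, with $p$ an integer and $0<\alpha\le1$. For $M>0$ let

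$$\mathcal H(\gamma,M)=\{m\in C^p(\mathbb R):|m^{(p)}(x)-m^{(p)}(y)|\le M|x-y|^\alpha\ \text{for all }x,y\}.$$

The maximal risk of an estimator $T$, and the minimax risk over all estimators, are

$$R_\nu(T)=\sup_{m\in\mathcal H(\gamma,M)}E_m\big(T-m^{(\nu)}(x_0)\big)^2,\qquad R_\nu^*=\inf_TR_\nu(T).$$

Inequality (2.2) suggests a bandwidth. For $t>0$, define $h_t$ by

$$Mh_t^\alpha=t\,s_p(h_t). \tag{2.3}$$

The function $Mh^\alpha/s_p(h)$ is continuous, strictly increasing and unbounded on $(h_-,\infty)$. It tends to zero as $h\downarrow h_-$. This is clear if $h_-=0$. Otherwise the weights of all but at most $p$ distinct points tend to zero, so $s_p(h)\to\infty$. Hence $h_t$ exists, is unique and increases with $t$. It can be found by bisection.

To compare this bandwidth with arbitrary estimators we use the modulus of continuity of the problem, as in Donoho (1994):

$$\Omega_\nu(t)=\sup\{|f^{(\nu)}(x_0)|:f\in\mathcal H(\gamma,M),\ \|f\|\le t\},\qquad \|f\|^2=\sigma^{-2}\sum_{i=1}^nf(X_i)^2.$$

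**Lemma 1.** *Under Assumptions (i)–(iii), for all $t>0$, $0\le\nu\le p$, $m\in\mathcal H(\gamma,M)$ and $h_-<h\le h_t$,*

$$t\,s_\nu(h_t)\le C\,\Omega_\nu(t)\qquad\text{and}\qquad|\operatorname{Bias}\hat m_\nu(h)|\le C\,\Omega_\nu(t).$$

This leads to the main result.

**Theorem 2.** *Under Assumptions (i)–(iii), for every $x_0\in\mathbb R$, $\gamma\in(p,p+1]$, $M>0$, $t>0$ and $0\le\nu\le p$,*

$$R_\nu\big(\hat m_\nu(h_t)\big)\le C\max(t^2,t^{-2})\,R_\nu^*. \tag{2.4}$$

*For the function itself,*

$$c\,s_0^2(h_1)\le R_0^*\le R_0\big(\hat m_0(h_1)\big)\le5\,s_0^2(h_1). \tag{2.5}$$

**Remark 2.** The single bandwidth $h_1$ serves all derivatives, whatever the parity of $p-\nu$. The point $x_0$ may be at a boundary, in a gap, or outside the range of the data. The factor involving $t$ in (2.4) bounds the cost of misspecifying $M/\sigma$.

**Remark 3.** For $\gamma>1$ the risk is not determined by the numbers of points in the windows $I(h)$. Take $p=1$, $\gamma=2$, $M=1$, $x_0=0$, a small $\delta>0$, and let $\sigma\to0$. The designs $(\delta,\delta,1)$ and $(-\delta,\delta,1)$ have the same window counts, but (2.5) gives risks of order $\delta^2$ and $\delta^4$.

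Continuity of $K$ cannot be dropped. On the design $(-1,\delta,1)$, a uniform window that determines a line contains all three points. Its bias for $m(x)=x^2/2$ is close to $1/3$, while $R_0^*=O(\delta^2)$.

We next let the responses choose the bandwidth, so that $\alpha$ and $M$ need not be known. On an irregular design a small change in $h$ can change the fit greatly, so we do not use a geometric grid of bandwidths. The following lemma shows that the noise is nevertheless no rougher than Brownian motion run on the clock $s_\nu^2$.

**Lemma 2.** *Under Assumptions (i)–(iii), for $h_-<h<h'$,*

$$\operatorname{Var}\big(\hat m_\nu(h)-\hat m_\nu(h')\big)\le s_\nu^2(h)-s_\nu^2(h').$$

Fix $\nu$ and an accuracy level $\rho>0$, and define

$$r(h)=5s_\nu(h)\sqrt{\log_+(s_\nu(h)/\rho)},\qquad \hat B(h)=\sup_{h_-<g\le h}\big(|\hat m_\nu(h)-\hat m_\nu(g)|-r(g)\big)_+.$$

The selected bandwidth $\hat h_\rho$ minimizes $\hat B+r$ up to $\rho$. To be definite, enumerate the rationals above $h_-$, and take the first at which $\hat B+r$ is within $\rho$ of its infimum over them. This form of comparison is due to Lepski (1990) and Goldenshluger and Lepski (2011). Put

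$$B(h)=\sup_{h_-<g\le h}|\operatorname{Bias}\hat m_\nu(g)|,$$

which depends on $m$ only through its values on $I(h)$.

**Theorem 3.** *Suppose that Assumptions (i)–(iii) hold, and let $\rho>0$.*

(a) *For every $m$ that is $\nu$ times differentiable at $x_0$,*

$$E_m\big(\hat m_\nu(\hat h_\rho)-m^{(\nu)}(x_0)\big)^2\le C\Big[\rho^2+\inf_{h>h_-}\{B^2(h)+r^2(h)\}\Big].$$

(b) *For all $\gamma\in(p,p+1]$ and $M>0$,*

$$R_\nu\big(\hat m_\nu(\hat h_\rho)\big)\le C\big[\rho^2+R_\nu^*\{1+\log_+(R_\nu^*/\rho^2)\}\big].$$

(c) *Let $T$ be any estimator whose mean squared error at $m=0$ is at most $\rho^2$. Then, for all $\gamma\in(p,p+1]$ and $M>0$,*

$$R_\nu\big(\hat m_\nu(\hat h_\rho)\big)\le C\big[\rho^2+R_\nu(T)\big].$$

**Remark 4.** Part (c) says that these selectors achieve every attainable compromise between the classes. Given $T$ with $0<E_0T^2<\infty$, take $\rho^2=E_0T^2$. Since the zero function lies in every class, $R_\nu(\hat m_\nu(\hat h_\rho))\le2C\,R_\nu(T)$ for all $(\gamma,M)$ at once. Any other $T$ has infinite maximal risk.

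A choice that needs no tuning is $\rho=s_\nu(\infty)$. It satisfies $\rho^2\le s_\nu^2(h_1)\le CR_\nu^*$, by Lemma 1 and (4.10) below, so it loses at most the logarithm in (b).

Both the range of smoothness and the restriction to the line reflect real obstructions. On $\mathbb R^d$, define $\mathcal H(\gamma,M)$ by imposing the Hölder condition on all partial derivatives of order $p$. Call an estimator a *weighted fit of order $q$* if it has the form

$$T=\sum_{i=1}^n\omega_iP(X_i)Y_i,\qquad\omega_i\ge0,\quad\deg P\le q, \tag{2.6}$$

where the $\omega_i$ and $P$ do not depend on the responses. This includes local polynomial estimators of order at most $q$ with any nonnegative kernel, bandwidth matrix, nearest neighbor weights or ridge penalty chosen from the design and the class.

**Theorem 4.** *Consider estimation of $m(x_0)$ under Assumption (iii).*

(a) *Let $d=1$, and suppose that an integer lies strictly between $\gamma$ and $\gamma'$, where $0<\gamma<\gamma'$. There is $A=A(\gamma,\gamma')$ with the following property. For every $L$ there are a design, a point $x_0$ and a $\sigma>0$ for which the minimax risks over $\mathcal H(\gamma,1)$ and $\mathcal H(\gamma',1)$ both lie in $[1/A,A]$, while every estimator has maximal risk at least $L$ over one of the two classes.*

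(b) *Let $d\ge2$, $\gamma>1$ and $q\ge0$. There is $a=a(d,\gamma,q)>0$ with the following property. For arbitrarily large $n$ there are a design of size $n$, a point $x_0$ and a $\sigma>0$ for which, over $\mathcal H(\gamma,1)$, we have $0<R_0^*<\infty$ and*

$$R_0(T)\ge a\,n\,R_0^*$$

*for every weighted fit $T$ of order $q$.*

**Remark 5.** By Theorem 3(b), two classes with smoothness in $(p,p+1]$ and comparable minimax risks can be served by one estimator at constant cost. Theorem 4(a) shows that this fails across an integer, for every method.

The contrast between Theorems 2 and 4(b) resembles that in the extension of smooth functions. Divided differences settle that problem on the line (Whitney, 1934), but it is much harder in higher dimensions (Fefferman, 2005).

# 3 Application to Covariate Shift and Random Designs

Under covariate shift, the fitted curve is judged on a target distribution $\Lambda$ that may be unrelated to the design. Rates under various conditions on the two distributions, for smoothness at most one, are given by Pathak, Ma and Wainwright (2022) and Schmidt-Hieber and Zamolodtchikov (2024). See Kpotufe and Martinet (2021) for classification. On the line we can determine the order of the conditional minimax risk for each design, each target and each smoothness.

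Let $\hat m(x)$ be the fit of order $p$ at $x_0=x$ with the bandwidth $h_1=h_1(x)$ from (2.3). Let $v(x)$ be the corresponding value of $s_0(h_1)$.

**Theorem 5.** *Under Assumptions (i)–(iii), for every $\gamma\in(p,p+1]$, $M>0$ and finite Borel measure $\Lambda$ on $\mathbb R$,*

$$c\int v^2d\Lambda\ \le\ \inf_T\sup_{m\in\mathcal H(\gamma,M)}E_m\!\int(T-m)^2d\Lambda\ \le\ \sup_{m\in\mathcal H(\gamma,M)}E_m\!\int(\hat m-m)^2d\Lambda\ \le\ 5\int v^2d\Lambda.$$

The curve $\hat m$ does not depend on $\Lambda$. Knowing the target distribution can therefore improve the minimax risk by at most a constant factor.

Now let the $X_i$ be drawn independently from an arbitrary law $G$, independently of the errors. Define $\bar s_\nu(h)$ by (2.1) with $ES_n(h)$ in place of $S_n(h)$, and let $\bar h_n$ solve $Mh^\alpha=\bar s_p(h)$. These quantities are deterministic.

**Theorem 6.** *Suppose that Assumptions (i) and (iii) hold and that $x_0$ is a non-isolated point of the support of $G$. Fix $\gamma\in(p,p+1]$, $M$ and $\sigma$. Then $\bar h_n\to0$ and*

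$$\frac{h_1-\bar h_n}{\bar h_n}=O_P(\bar h_n^{\gamma}).$$

*With probability tending to one, the conditional minimax risk satisfies*

$$c\,\bar s_0^2(\bar h_n)\le R_0^*\le C\,\bar s_0^2(\bar h_n).$$

The first statement is a counterpart, for the minimax bandwidth, of Theorem 2 of Fan, Gijbels, Hu and Huang (1996). If $G$ has a density of order $|x-x_0|^b$ near $x_0$, with $b>-1$, then $\bar s_\nu^2(h)\asymp(nh^{2\nu+1+b})^{-1}$. We recover the rate $n^{-2\gamma/(2\gamma+1+b)}$ of Gaïffas (2005). The theorem also covers singular laws, infinitely many atoms, and densities with no regular behavior at $x_0$.

# 4 Proofs

Throughout, $\chi$ is a fixed smooth function with $0\le\chi\le1$, equal to one on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. We write $\mathcal P$ for the polynomials of degree at most $p$.

**Proof of Theorem 1.** Put $K_i=K((X_i-x_0)/h)$ and

$$\langle f,g\rangle_h=\sigma^{-2}\sum_iK_if(X_i)g(X_i).$$

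This is an inner product on $\mathcal P$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, so that the fitted polynomial has mean $\Pi m$.

Suppose that a linear functional on $\mathcal P$ is represented by $V\in\mathcal P$. Its value at the fitted polynomial is $\sigma^{-2}\sum_iK_iV(X_i)Y_i$. Since $K_i^2\le K_i$, this value has variance at most $\|V\|_h^2$. For the functional $P\mapsto P^{(\nu)}(x_0)$,

$$\|V\|_h=\max\{P^{(\nu)}(x_0):P\in\mathcal P,\ \|P\|_h\le1\}=s_\nu(h). \tag{4.1}$$

This proves the variance bound.

Let $\pi_0,\dots,\pi_p$ be the monic orthogonal polynomials and put $Q_k=\pi_k/\|\pi_k\|_h$. Only $Q_p$ has a nonzero $p$th derivative, so (4.1) gives

$$s_p=p!/\|\pi_p\|_h,\qquad\pi_p/p!=Q_p/s_p. \tag{4.2}$$

Each $\pi_k$ has $k$ distinct zeros in $I=I(h)$. Otherwise, let $U$ be the product of the linear factors at its sign changes in the interior of $I$, so that $\deg U<k$. Then $\pi_kU$ has one sign on $I$ and has at most $p$ distinct zeros. At least $p+1$ distinct points carry weight, so $\langle\pi_k,U\rangle_h\ne0$, a contradiction.

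Let $\omega$ be the supremum in (2.2). Subtract from $m$ a multiple of $x^p$, so that the $p$th derivative of the difference is bounded by $\omega/2$ on $I$. If $p\ge1$, subtract also the polynomial of degree at most $p-1$ that interpolates this difference at the zeros of $\pi_p$. Call the result $g$. Then $m-g\in\mathcal P$, and $g$ vanishes at the zeros of $\pi_p$.

By the interpolation remainder formula, $g(x)=g^{(p)}(\xi)\pi_p(x)/p!$ for some $\xi\in I$. By Rolle's theorem, each $g^{(j)}$ with $j<p$ has a zero in $I$. Hence, on $I$,

$$|g|\le\frac{\omega}{2s_p}|Q_p|,\qquad|g^{(j)}|\le\frac\omega2(2h)^{p-j}\quad(0\le j\le p). \tag{4.3}$$

In particular $\|g\|_h\le\omega/(2s_p)$.

Evaluation at $x$ has norm $\kappa(x)=(\sum_kQ_k(x)^2)^{1/2}$ on $\mathcal P$, and $|Q_p(x)|\le\kappa(x)$. Therefore, for every $x\in I$,

$$|\Pi m(x)-m(x)|=|\Pi g(x)-g(x)|\le\kappa(x)\|g\|_h+|g(x)|\le\frac{\omega\,\kappa(x)}{s_p}. \tag{4.4}$$

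As $\kappa(x_0)=s_0$, this proves (2.2). □

**Proof of Lemma 1.** We first bound polynomials on the whole window. Since $\pi_{k+1}$ has the least norm among monic polynomials of its degree,

$$\|\pi_{k+1}\|_h\le\|(x-x_0)\pi_k\|_h\le h\|\pi_k\|_h.$$

By (4.2), $1/\|\pi_k\|_h\le h^{p-k}s_p/p!$. The zeros of $\pi_k$ lie in $I$, so $|\pi_k^{(j)}|\le k!(2h)^{k-j}$ on $I$ for $j\le k$. Expanding $P\in\mathcal P$ in the $Q_k$ gives

$$\sup_I|P^{(j)}|\le2^{p+1}h^{p-j}s_p(h)\,\|P\|_h,\qquad0\le j\le p. \tag{4.5}$$

Now take $h=h_t$. Suppose that $f\in C^p(I)$, that $f^{(p)}$ is $\alpha$-Hölder with constant $M$ on $I$, and that

$$\sup_I|f^{(j)}|\le2^{p+1}Mh^{\gamma-j}\quad(0\le j\le p),\qquad\|f\|_h\le t. \tag{4.6}$$

Put $\tilde f(x)=f(x)\chi((x-x_0)/h)$, extended by zero. We claim that

$$\tilde f\in\mathcal H(\gamma,CM),\qquad\|\tilde f\|\le K(1/4)^{-1/2}t. \tag{4.7}$$

The second statement follows from $\chi^2\le K/K(1/4)$. For the first, rescale to $h=1$. By Leibniz' rule, $\tilde f^{(p)}$ is a fixed combination of the products $f^{(j)}\chi^{(p-j)}$. On an interval of length two, a Lipschitz function with constant $L$ is $\alpha$-Hölder with constant $2L$. Thus each product is $\alpha$-Hölder with constant $CM$, uniformly in $\alpha$. It vanishes near the ends of the interval, so extension by zero preserves this bound.

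Since $\tilde f=f$ near $x_0$, dividing $\tilde f$ by a constant shows that

$$|f^{(\nu)}(x_0)|\le C\,\Omega_\nu(t). \tag{4.8}$$

We apply (4.8) twice. First, by (4.1), there is $P\in\mathcal P$ with $\|P\|_h=t$ and $P^{(\nu)}(x_0)=ts_\nu(h)$. Its $p$th derivative is constant, and it satisfies (4.6) by (4.5) and (2.3). This gives the first assertion of the lemma.

Second, let $m\in\mathcal H(\gamma,M)$ and let $g$ be as in (4.3). Here $\omega\le2Mh^\alpha=2ts_p$, and $g^{(p)}-m^{(p)}$ is constant. So $g$ satisfies the Hölder condition and (4.6). Consequently

$$|\operatorname{Bias}\hat m_\nu(h_t)|=|(\Pi g-g)^{(\nu)}(x_0)|\le ts_\nu(h_t)+|g^{(\nu)}(x_0)|\le C\,\Omega_\nu(t).$$

Any $h\in(h_-,h_t)$ equals $h_{t'}$ for some $t'<t$, and $\Omega_\nu$ is nondecreasing. This completes the proof. □

**Proof of Theorem 2.** We use the two-point argument of Brown and Low (1996). For regression functions $f_0$ and $f_1$, the likelihood ratio has second moment $\exp(\|f_1-f_0\|^2)$ under $f_0$. For any numbers $\theta_0,\theta_1$, write $\theta_1-\theta_0=E_{f_1}(T-\theta_0)-E_{f_1}(T-\theta_1)$. The Cauchy–Schwarz inequality gives

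$$|\theta_1-\theta_0|\le\{E_{f_1}(T-\theta_1)^2\}^{1/2}+e^{\|f_1-f_0\|^2/2}\{E_{f_0}(T-\theta_0)^2\}^{1/2}. \tag{4.9}$$

Take $f_0=0$ and $\theta_j=f_j^{(\nu)}(x_0)$, and maximize over $f_1$. For every $T$ we obtain

$$\Omega_\nu(t)\le R_\nu(T)^{1/2}+e^{t^2/2}(E_0T^2)^{1/2},\qquad\text{and hence}\qquad\Omega_\nu^2(1)\le9R_\nu^*. \tag{4.10}$$

By scaling, $\Omega_\nu(t)\le\max(1,t)\Omega_\nu(1)$. Theorem 1 and Lemma 1 now give

$$R_\nu(\hat m_\nu(h_t))\le C(1+t^{-2})\Omega_\nu^2(t)\le C\max(t^2,t^{-2})R_\nu^*.$$

The first inequality in (2.5) follows from Lemma 1 and (4.10). Finally, (2.2) and (2.3) give

$$R_0(\hat m_0(h_t))\le(1+4t^2)s_0^2(h_t), \tag{4.11}$$

which at $t=1$ is the last inequality in (2.5). □

**Proof of Lemma 2.** Let $V$ and $V'$ represent $P\mapsto P^{(\nu)}(x_0)$ at the bandwidths $h$ and $h'$. The weights satisfy $K_i\le K_i'\le1$. The variance in question is therefore at most

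$$\sigma^{-2}\sum_{i:K_i'>0}\frac{\big(K_iV(X_i)-K_i'V'(X_i)\big)^2}{K_i'}\le\|V\|_h^2-2\langle V,V'\rangle_h+\|V'\|_{h'}^2.$$

Both $\langle V,V'\rangle_h$ and $\|V'\|_{h'}^2$ equal the $\nu$th derivative of $V'$ at $x_0$. The result follows from (4.1). □

**Proof of Theorem 3.** Put

$$\xi(h)=\hat m_\nu(h)-E\hat m_\nu(h),\qquad\zeta=\sup_{h>h_-}\big(|\xi(h)|-r(h)/2\big)_+.$$

We first show that $E\zeta^2\le C\rho^2$. Let $u_k=(6/5)^k\rho$. Let $Z_0$ be the supremum of $|\xi(h)|$ over $\{h:s_\nu(h)\le\rho\}$. For $k\ge1$, let $Z_k$ be its supremum over $\{h:u_{k-1}<s_\nu(h)\le u_k\}$. Empty sets are omitted.

We use two standard facts about separable centered Gaussian processes (Adler and Taylor, 2007, Chapter 2). The Sudakov–Fernique inequality says that smaller increment variances give a smaller expected supremum. The Borell–TIS inequality says that, if all variances are at most $u^2$, the supremum exceeds its finite mean by $uz$ with probability at most $e^{-z^2/2}$.

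By Lemma 2, on the $k$th set $\xi$ has smaller increment variances than $W(s_\nu^2(h))$, where $W$ is Brownian motion. Since $E\sup_{[0,u^2]}W\le u$, the two facts applied to $\pm\xi$ give

$$P\{Z_k>u_k(1+z)\}\le2e^{-z^2/2},\qquad z\ge0.$$

On the $k$th set $r/2\ge a_ku_k$, where $a_0=0$ and $a_k=\frac{25}{12}\sqrt{(k-1)\log(6/5)}$ for $k\ge1$. Thus

$$E\zeta^2\le\sum_kE(Z_k-a_ku_k)_+^2\le C\rho^2\sum_k(6/5)^{2k}e^{-(a_k-1)_+^2/2}\le C\rho^2.$$

The series converges because $\frac12(25/12)^2>2$.

Write $\theta=m^{(\nu)}(x_0)$ and $\hat h=\hat h_\rho$, and fix a rational $h>h_-$. Since $r$ is nonincreasing, $\hat B(h)\le2B(h)+2\zeta$. The definition of $\hat h$ gives

$$\hat B(\hat h)+r(\hat h)\le D:=2B(h)+2\zeta+r(h)+\rho.$$

If $\hat h\ge h$, then

$$|\hat m_\nu(\hat h)-\theta|\le\hat B(\hat h)+r(h)+|\hat m_\nu(h)-\theta|\le D+B(h)+\tfrac32r(h)+\zeta.$$

If $\hat h<h$, then

$$|\hat m_\nu(\hat h)-\theta|\le B(h)+\tfrac12r(\hat h)+\zeta\le B(h)+\tfrac12D+\zeta.$$

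In both cases the error is at most $3B(h)+3r(h)+3\zeta+\rho$. Square and take expectations. Since $B$ is nondecreasing and $r$ is continuous, approximating any $h$ from below by rationals proves (a).

For (b), take $h=h_1$ in (a) and use Lemma 1 and (4.10).

For (c) we may assume $R_\nu(T)<\infty$. Put $U=\rho+R_\nu(T)^{1/2}$ and $t^2=1+2\log(U/\rho)$. By (4.10), $\Omega_\nu(t)\le3U$. Lemma 1 gives $B(h_t)\le C_1U$ on the whole class, and $s_\nu(h_t)\le C_1U/t$, for a constant $C_1\ge1$. Since $t\ge1$,

$$r^2(h_t)\le25\,C_1^2U^2\,\frac{\log C_1+\log(U/\rho)}{1+2\log(U/\rho)}\le CU^2.$$

Taking $h=h_t$ in (a) proves (c). □

**Proof of Theorem 4.** (a) Let $k$ be an integer with $\gamma<k<\gamma'$. Put $p=\lceil\gamma\rceil-1$ and $p'=\lceil\gamma'\rceil-1$, so that $p<k\le p'$. For small $\eta>0$ take

$$x_0=0,\qquad X_i=1+i\eta\quad(0\le i\le p'),\qquad\sigma=\eta^{p'}.$$

A fixed small multiple of $\chi$ lies in both classes and vanishes on the design. So both minimax risks are bounded below.

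For the upper bound over $\mathcal H(\gamma,1)$, interpolate the responses at $X_0,\dots,X_p$ and evaluate at zero. The weights are $O(\eta^{-p})$, so the variance is bounded. In terms of divided differences, the absolute bias is

$$\big|m[X_0,\dots,X_p]-m[0,X_1,\dots,X_p]\big|\prod_{i=1}^pX_i.$$

Each divided difference is a value of $m^{(p)}/p!$ on $[0,2]$, so the bias is bounded too. The same argument with $p'$ handles $\mathcal H(\gamma',1)$.

Now let

$$f_1(x)=b\,\eta^{\gamma-k}(x-1)^k,\qquad f_0(x)=f_1(x)\,\chi\Big(\frac{x-1}{8p'\eta}\Big).$$

The polynomial $f_1$ belongs to $\mathcal H(\gamma',1)$. The function $f_0$ has the form $b\eta^\gamma\psi((x-1)/\eta)$ for a fixed smooth $\psi$ of compact support. It therefore belongs to $\mathcal H(\gamma,1)$ for a small $b>0$ independent of $\eta$. The two functions agree on the design and differ by $b\eta^{\gamma-k}$ at zero. Letting $\eta\to0$ proves (a).

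(b) Here $p=\lceil\gamma\rceil-1\ge1$. Write $u$ and $y$ for the first and last coordinates on $\mathbb R^d$, and let $x_0=(0,\dots,0,1)$. Put $D=\binom{q+d}{d}$ and $J=\binom{p+d}{d}$, and fix an integer $N\ge D$.

We choose a small $\tau$, then centers $c_1,\dots,c_N$, and then a small $\eta$. The first coordinate $u_k$ of $c_k$ is within $1/(4N)$ of $k/N$. Its other coordinates, including the last one $y_k$, lie in $[-\tau,\tau]$. We also require that no nonzero polynomial of degree at most $q$ vanish at $D$ of the centers, which holds for almost every choice.

The design consists of the $N$ clusters

$$\mathcal C_k=\{c_k+\eta z:\ z\in\{0,1,\dots\}^d,\ z_1+\dots+z_d\le p\}.$$

Thus $n=NJ$. Take $\sigma=\eta^p\sqrt N$, with $\tau+p\eta\le1/8$ and $pN\eta\le1/8$.

*The minimax risk is bounded.* Each cluster admits unique polynomial interpolation of degree $p$. The value at $x_0$ of the interpolant of its responses has weights $O(\eta^{-p})$, and hence variance $O(N)$. The Taylor polynomial of $m$ at $c_k$ is reproduced, and its remainder is $O(\eta^\gamma)$ on $\mathcal C_k$ and $O(1)$ at $x_0$. So the bias is $O(1)$. Averaging the $N$ independent estimates gives $R_0^*\le C(d,\gamma)$. A bump at $x_0$ that vanishes on the design shows that $R_0^*>0$.

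*Weighted fits have risk of order at least $N$.* Let $T=\sum_iw_iY_i$ have the form (2.6), and put $V=R_0(T)$. We may assume $V\le N$. Then $\sigma^2\sum_iw_i^2\le V$. Also $T$ is unbiased for polynomials of degree at most $p$, since all their multiples lie in the class. Put

$$\mu_{kj}=\sum_{X_i\in\mathcal C_k}w_i\,(y(X_i)-y_k)^j,\qquad0\le j\le p.$$

The function $(y-y_k)^j\chi(N(u-u_k))\chi(y)$ equals $(y-y_k)^j$ on $\mathcal C_k$, and it vanishes at $x_0$ and on the other clusters. The bias of $T$ for this function is $\mu_{kj}$. Its Hölder constant is bounded in terms of $N$, $d$ and $\gamma$. Hence $|\mu_{kj}|\le A_N$, where $A_N$ does not depend on $T$, $\tau$, $\eta$ or the centers.

Unbiasedness for $y^p$ reads

$$1=\sum_k\sum_{j=0}^p\binom pjy_k^{p-j}\mu_{kj}.$$

Choose $\tau$ so that $2^pNA_N\tau\le1/2$. Then $\sum_k\mu_{kp}\ge1/2$.

Call a cluster *split* if it carries both a positive and a negative weight. If $\mathcal C_k$ is not split, then $|\mu_{kp}|\le(p\eta)^p|\mu_{k0}|\le(p\eta)^pA_N$. For small $\eta$ these terms total at most $1/4$.

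If $\mathcal C_k$ is split, the polynomial $P$ in (2.6) has a zero within distance $p\eta$ of $c_k$. For small $\eta$ this can happen for at most $D-1$ clusters, uniformly over nonzero $P$. Otherwise, normalizing the coefficients and letting $\eta\to0$ along a subsequence would give a nonzero polynomial vanishing at $D$ centers. By the Cauchy–Schwarz inequality,

$$\frac14\le\sum_{k\ \mathrm{split}}|\mu_{kp}|\le(p\eta)^p\sqrt{DJ}\,\Big(\sum_iw_i^2\Big)^{1/2}\le p^p\sqrt{DJV/N}.$$

Thus $V\ge N/(16p^{2p}DJ)$, which proves (b). □

**Proof of Theorem 5.** The last inequality follows by integrating (2.5). For the first, we construct priors that are nearly least favorable at many points at once, in the manner of Assouad's lemma.

Use the auxiliary kernel $K_0(u)=\min\{1,2(1-|u|)_+\}$, and let $\ell(x)$ be its bandwidth $h_1$ at the point $x$. If $h'=h+2|x-y|$, then

$$K_0((z-y)/h')\ge K_0((z-x)/h)\qquad\text{for all }z.$$

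Indeed, $|z-x|\le bh$ with $b\ge1/2$ implies $|z-y|\le bh'$. By (4.1), $s_p$ depends on the center and the bandwidth only through the weights, and it does not increase when they increase. Equation (2.3) therefore gives

$$\ell(y)\le\ell(x)+2|x-y|,\qquad\inf_x\ell(x)\ge(s_p(\infty)/M)^{1/\alpha}>0.$$

Fix $L>0$. Put $z_0=-L$, $\ell_k=\ell(z_k)$ and $z_{k+1}=z_k+\ell_k/8$. Finitely many of the intervals $J_k=[z_k,z_{k+1})$ cover $[-L,L]$. The function $\chi_k(x)=\chi((x-z_k)/\ell_k)$ equals one on $J_k$ and is supported in $J_k^*=[z_k-\ell_k/4,z_k+\ell_k/4]$.

On $J_k^*$ we have $\ell\ge\ell_k/2$, so each step that starts there has length at least $\ell_k/16$. Hence $J_k^*$ lies to the left of $z_{k+5}$ and, for $k\ge5$, to the right of $z_{k-5}$. The intervals $J_k^*$ with $k$ in one residue class modulo 10 are therefore disjoint.

Let $Q_{k0},\dots,Q_{kp}$ be the orthonormal polynomials for the kernel $K_0$, center $z_k$ and bandwidth $\ell_k$. For one residue class, put

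$$m=a\sum_k\chi_k\sum_{j=0}^p\epsilon_{kj}Q_{kj},$$

where $k$ runs over the covering indices in that class and the $\epsilon_{kj}$ are independent fair signs. By (4.5) and (4.7), a small $a=a(p)\le1/2$ puts the $k$th summand in $\mathcal H(\gamma,M/2)$. The supports are disjoint, so $m\in\mathcal H(\gamma,M)$.

Let $x\in J_k$. Changing the sign $\epsilon_{kj}$ changes $m(x)$ by $2a|Q_{kj}(x)|$. It changes $m$ by at most $2a\le1$ in the norm $\|\cdot\|$, since $\chi^2\le K_0$. Apply (4.9), average over the other signs, and take the best $j$. The prior average of $E_m(T(x)-m(x))^2$ is then at least

$$c\,\kappa_k^2(x),\qquad\text{where }\kappa_k^2(x)=\sum_jQ_{kj}(x)^2.$$

On the other hand, evaluate at $x$ the polynomial fitted with kernel $K_0$, center $z_k$ and bandwidth $\ell_k$. This estimator has variance at most $\kappa_k^2(x)$. By (4.4), its absolute bias is at most $2\kappa_k(x)$ on the whole class. Applying (2.5) at the point $x$, with the kernel $K$, gives $5\kappa_k^2(x)\ge c\,v^2(x)$.

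The maximal integrated risk of any $T$ is thus at least $c\int v^2d\Lambda$, with the integral taken over the $J_k$ in the chosen residue class. Average over the ten classes and let $L\to\infty$. □

**Proof of Theorem 6.** Every neighborhood of $x_0$ contains infinitely many support points of $G$. So $ES_n(h)$ is positive definite for all $h>0$, and $\bar h_n$ is well defined. For fixed $h$, $\bar s_p(h)=O(n^{-1/2})$, which implies $\bar h_n\to0$.

Take $h=\bar h_n$, and let $\bar Q_0,\dots,\bar Q_p$ be orthonormal for the inner product $E\langle\cdot,\cdot\rangle_h$. The proof of (4.5) applies to this inner product and gives $\sup_{I(h)}|\bar Q_j|\le CMh^\gamma$. The matrix $\Gamma_{jk}=\langle\bar Q_j,\bar Q_k\rangle_h$ has the identity as its mean, and

$$\operatorname{Var}\Gamma_{jk}\le n\sigma^{-4}E\big[K_1^2\bar Q_j(X_1)^2\bar Q_k(X_1)^2\big]\le\sigma^{-2}\sup_{I(h)}\bar Q_j^2\le CM^2h^{2\gamma}/\sigma^2.$$

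Thus $\Gamma$ differs from the identity by $O_P(h^\gamma)$. With probability tending to one, Assumption (ii) holds and $h>h_-$. By (4.1),

$$s_\nu(\bar h_n)/\bar s_\nu(\bar h_n)=1+O_P(\bar h_n^\gamma),\qquad0\le\nu\le p. \tag{4.12}$$

It follows that $\bar h_n=h_t$ for some $t=1+O_P(\bar h_n^\gamma)$. Since $s_p$ is nonincreasing, (2.3) gives $|\log(h_t/h_1)|\le|\log t|/\alpha$. This proves the first assertion.

When $1/2\le t\le2$, Lemma 1, (4.10) and (4.11) give $c\,s_0^2(h_t)\le R_0^*\le17s_0^2(h_t)$. The second assertion now follows from (4.12). □
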